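# Tame Learning Procedures Resist Every Membership Inference Attack Without Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** One real number can store a whole dataset, so it is not clear that publishing the exact parameters of a model becomes safe as the training set grows. We prove that it does, for every procedure made of a fixed number of steps that average over the data, solve estimating equations or minimize an empirical risk. The functions involved need only be definable in an o-minimal structure, which covers the usual likelihoods and neural networks. For data with a bounded density, the best membership inference attack then has advantage $O(\sqrt{\log n/n})$, and this rate is optimal. No convexity, smoothness, identifiability or consistency is assumed, and the choice among isolated solutions may be adversarial. For ReLU regression with noisy labels and arbitrary inputs we make the bound explicit: with $W$ parameters and $L$ layers, order $WL\log W$ samples suffice, and order $WL\log(W/L)$ can be necessary.

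## 1 Introduction

A membership inference attack (MIA) examines a trained model and decides whether a given record was used to train it (Shokri et al., 2017). Differential privacy (Dwork et al., 2006) rules out such attacks by adding noise. Most models are trained without it, and experience suggests that they are still hard to attack when the dataset is large relative to the model. Can this be proved, for all attacks at once?

Aubinais, Gassiat and Piantanida (2023) made the question precise through their Membership Inference Security (MIS), which measures the best attack that sees the exact parameters and knows the data distribution. They showed that the MIS tends to 1 at rate $n^{-1/2}$ in two settings: discrete data, and functions of a fixed empirical mean. They left open maximum likelihood, empirical risk minimization and stochastic gradient descent.

These procedures generally do not reduce to finitely many fixed empirical means, and the classical tools do not apply to them. Uniform convergence controls attacks from a small class, whereas the best attack may read every digit of the parameters. Asymptotic normality describes only the leading digits. Indeed, we will exhibit an asymptotically normal estimator with two parameters that reveals the membership of every record at every sample size.

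In this article we show that this cannot happen when the data have a density and the procedure is built from functions of tame geometry.

### 1.1 Contributions

- **Security of all tame procedures.** We define a class of learning procedures that is closed under adaptive composition. It contains M-estimators, Z-estimators and any fixed number of gradient steps. For all of them, the MIS is $1-O(\sqrt{\log n/n})$ (Theorem 5). This gives the security of maximum likelihood and of empirical risk minimization, including singular models and nonsmooth networks (Corollary 6).

- **A counting theorem for random equations.** The proof rests on a weighted bound for the isolated zeros of a sum of $n$ random definable functions (Theorem 7). In particular, their expected number is polynomial in $n$.

- **An explicit sample size for ReLU regression.** When the labels are noisy, no assumption on the inputs is needed. The number of samples required for security matches the known bounds on the VC dimension (Theorem 8).

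- **Sharpness.** The rate cannot be improved, and neither tameness nor the density assumption can be dropped (Proposition 9).

### 1.2 Related Works

**Security without noise.** That the randomness of the data can replace added noise is the idea of noiseless privacy (Bhaskar et al., 2011). Optimal attacks on empirical means were analyzed by Sankararaman et al. (2009) and Azize and Basu (2025). The latter sketch an extension to regular Z-estimators and leave a rigorous statement open. Tan et al. (2022) study Gaussian linear regression, Leemann et al. (2023) analyze gradient steps through Gaussian approximations, and Aubinais et al. (2026) treat quantized models. We know of no earlier guarantee against all attacks on the exact minimizers of general nonconvex risks. Some uncertainty about the other records is necessary, since an attacker who knows them can solve the stationarity equations for the missing one (Balle et al., 2022).

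**Description length and compression.** An output of $b$ bits gives attacks an advantage $O(\sqrt{b/n})$, and similar bounds hold for outputs determined by a few samples (Dwork et al., 2015; Cummings et al., 2016). Our Lemma 2 is a form of this standard argument. An exact minimizer has unbounded description length and depends on every sample, so the work lies in verifying the hypothesis of that lemma.

**Random equations and tame geometry.** Counting random zeros through volumes is classical (Edelman and Kostlan, 1995), and a related change of variables underlies objective perturbation (Chaudhuri et al., 2011). The closest result to Theorem 7 is the polynomial bound of Bürgisser et al. (2019) for fewnomials with Gaussian coefficients. From them we take the idea of reducing a Jacobian to minors that involve few terms. Bounding a derivative along a definable choice of near-maximizers is a device used by Pila and Wilkie (2006). O-minimality is by now a common assumption in the optimization of neural networks (Davis et al., 2020).

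## 2 Background and Problem Setup

Let $z_0,z_1,\dots,z_n$ be independent with law $P$ on a Euclidean space $\mathcal Z$, with $n\ge2$. A learning procedure $\mathcal A$ outputs $\hat\theta_n\in\mathbb R^d$, a measurable function of $z_1,\dots,z_n$ and of an independent seed. An MIA is a measurable map $\phi:\mathbb R^d\times\mathcal Z\to[0,1]$, read as the probability of answering "member". Its true and false positive rates are
$$\mathrm{TPR}=\frac1n\sum_{i=1}^n\mathbb E\,\phi(\hat\theta_n,z_i),\qquad \mathrm{FPR}=\mathbb E\,\phi(\hat\theta_n,z_0).$$

The MIS of Aubinais et al. (2023) depends on the fraction $\nu$ of non-members and on a weight $\lambda$ through $\gamma=\nu/(\lambda(1-\nu))$. They show that it equals $\mathrm{Sec}_n(P,\mathcal A)=1-\Delta_n$, where
$$\Delta_n=\sup_\phi\,(\mathrm{TPR}-\gamma\,\mathrm{FPR})\ \text{ if }\gamma\ge1,\qquad \Delta_n=\sup_\phi\,(\mathrm{FPR}-\mathrm{TPR}/\gamma)\ \text{ if }\gamma\le1 .$$
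For $\gamma=1$, $\Delta_n$ is the advantage of the best attack. The next definition handles all values of $\gamma$ together.

**Definition 1 ($\kappa$-security).** A procedure is *$\kappa$-secure* if every MIA satisfies
$$|\mathrm{TPR}-\mathrm{FPR}|\le\eta\,\mathrm{FPR}+\kappa/\eta\qquad\text{for all }\eta\in(0,1].$$

Taking $\eta=\min(1,\sqrt\kappa)$ gives $\mathrm{Sec}_n\ge1-2\sqrt\kappa$ for every $\gamma$. When $\gamma\ne1$, taking $\eta=\min(1,|\gamma-1|)$ gives $\mathrm{Sec}_n\ge1-c_\gamma\kappa$, where $c_\gamma$ depends only on $\gamma$. Taking $\eta=1$ gives $\mathrm{TPR}\le2\,\mathrm{FPR}+\kappa$, which controls attacks at low false positive rates.

Let $\mathcal G$ be the set of continuous $g:\mathbb R^d\times\mathcal Z\to(0,3]$ such that $\int g(\theta,z)P(dz)\le1$ for all $\theta$.

**Lemma 2 (Security criterion).** *Suppose that an event $\Omega$ and a number $K\ge0$ satisfy*
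$$\mathbb E\Big[1_\Omega\prod_{i=1}^ng(\hat\theta_n,z_i)\Big]\le e^K\qquad\text{for all }g\in\mathcal G.$$
*Then the procedure is $\kappa$-secure with $\kappa=(K+1)/n+\mathbb P(\Omega^c)$. Moreover, an almost sure limit of $\kappa$-secure procedures is $\kappa$-secure.*

An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^j$ with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. We fix such a structure and call its sets *definable*. A map is definable if its graph is. A *definable family* is the family of sections of a definable set or map.

One may choose the structure so that $\exp$, $\log$ and the Gaussian distribution function are definable (Wilkie, 1996; Speissegger, 1999). So is any finite expression built from them with arithmetic and comparisons. This includes networks with ReLU, sigmoid, GELU, softmax, attention and normalization layers, along with their usual losses and their gradients.

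**Definition 3 (Tame learning procedure).** Let $\psi(a,\vartheta,z)$ be a vector-valued definable map. A procedure is *tame with specification $\psi$* if, almost surely, $\hat\theta_n$ consists of the first $d$ coordinates of an isolated zero of
$$\vartheta\mapsto\sum_{i=1}^n\psi(a,\vartheta,z_i).$$
The vector $a$ of hyperparameters is independent of the data. It may be random and may depend on $n$.

The map $\psi$ may be discontinuous, and nothing is assumed about how the zero is selected. This freedom makes the class large.

**Proposition 4 (Tame operations).** *Consider a fixed finite sequence of steps of the following types, where all maps and sets are definable and may take $a$ and the results of earlier steps as further arguments:*

1. *choose an isolated zero of $\theta\mapsto\sum_i\psi(\theta,z_i)$ on a set;*
2. *evaluate a map, or the empirical mean of a map;*
3. *choose an element of a fixed finite set, or one of the sample points;*
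4. *choose a strict local minimizer of $\theta\mapsto\sum_i\ell(\theta,z_i)$ on a set.*

*The procedure that publishes the results of all the steps is tame, and its specification does not depend on how the choices are made.*

Lemma 2 and Proposition 4 are proved in Appendix B.

## 3 Tame Learning Procedures Are Secure

The proofs for this section are in Appendix C. We make one assumption on the data.

**Hypothesis (H1):** $P$ is the law of $\Phi(u)$, where $\Phi:(0,1)^k\to\mathcal Z$ is definable and $u$ has a density $p$ on $(0,1)^k$.

The density $p$ need not be definable or continuous. Every law with a density on $\mathbb R^k$ satisfies (H1), with $\Phi$ acting on each coordinate by $t\mapsto1/(1-t)-1/t$. Since $\Phi$ may be piecewise constant in some coordinates, (H1) also allows class labels and categorical features. It allows data on definable manifolds as well.

**Theorem 5 (Security of tame procedures).** *Assume (H1). There is a constant $C$, depending only on $\psi$ and $\Phi$, such that for all $n\ge2$ and $\rho\ge1$, every tame procedure with specification $\psi$ is $\kappa$-secure with*
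$$\kappa=\frac{C\log(n\rho)}{n}+n\,\mathbb P\big(p(u)>\rho\big).$$
*In particular, if $\int p^{1+\varepsilon}<\infty$ for some $\varepsilon>0$, then*
$$\mathrm{Sec}_n(P,\mathcal A)\ge1-O\Big(\sqrt{\tfrac{\log n}{n}}\Big),$$
*and $\mathrm{Sec}_n(P,\mathcal A)\ge1-O(\log n/n)$ when $\gamma\ne1$. If only $\int p\log_+p<\infty$, then $\mathrm{Sec}_n(P,\mathcal A)\to1$.*

The constant does not depend on the hyperparameters, so step sizes, penalties and initializations may vary arbitrarily with $n$. The theorem can be applied conditionally on the seed, which the attacker may therefore know. The bound also passes to any function of the output.

Risk minimizers often fail to be isolated, for example because of the symmetries of a network. The next result covers that case too.

**Corollary 6 (Empirical risk minimization).** *Assume (H1). Let $\ell$ and $\Theta\subseteq\mathbb R^d$ be definable, let $\mathcal L_n(\theta)=\frac1n\sum_i\ell(\theta,z_i)$, and let $\theta_0$ be an independent random vector with a density. The conclusions of Theorem 5 hold, with $C$ depending only on $(\ell,\Theta,\Phi)$, when $\hat\theta_n$ is*

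1. *any strict local minimizer of $\mathcal L_n$ on $\Theta$;*
2. *any local minimizer of $\mathcal L_n(\theta)+\mu|\theta-\theta_0|^2$ on $\Theta$, for any $\mu>0$;*
3. *the global minimizer of $\mathcal L_n$ nearest to $\theta_0$, provided that $\Theta$ is closed, $\ell$ is lower semicontinuous in $\theta$ and the minimum is attained.*

**Example 1 (Maximum likelihood).** Take a Gaussian mixture model on a compact definable parameter set, possibly with too many components. The Fisher information may be singular and the model may be misspecified. The third case of Corollary 6 still applies.

**Example 2 (Classification).** Take any fixed architecture built from the layers listed in Section 2, with the cross-entropy loss. The first two cases apply to the local minimizer reached by any optimizer, after any number of iterations. They apply even if the optimizer is designed to hide information in its choice of minimizer.

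**Example 3 (Iterative and adaptive procedures).** By Proposition 4, a fixed number of steps of gradient descent or Adam is tame, even if every iterate is published. Independently sampled minibatches and validation folds are covered by attaching independent uniform coordinates to each record. One may thus train several models, compare them by cross-validation, fine-tune the best one and publish all of them.

Theorem 5 follows from a geometric statement.

**Theorem 7 (Weighted count of isolated zeros).** *Let $\psi_a:\mathbb R^d\times(0,1)^k\to\mathbb R^m$ and $v_a:\mathbb R^d\to\mathbb R^m$ be definable families. For $\mathbf u=(u_1,\dots,u_n)$, let $\mathcal S(\mathbf u)$ be the set of isolated zeros of*
$$F(\theta)=v_a(\theta)+\sum_{i=1}^n\psi_a(\theta,u_i).$$
*There is a constant $C$ with the following property. For all $a$, $n\ge0$, $\rho\ge1$ and every Borel $f:\mathbb R^d\times(0,1)^k\to[0,\rho]$ with $\int f(\theta,u)\,du\le1$ for all $\theta$,*
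$$\int_{(0,1)^{kn}}\sum_{\theta\in\mathcal S(\mathbf u)}\ \prod_{i=1}^nf(\theta,u_i)\,d\mathbf u\le\big((n+2)\rho\big)^C.\tag{1}$$

When $f$ is a density that does not depend on $\theta$, the left side is the expected number of isolated zeros. The dependence on $\theta$, which is arbitrary, is what accommodates an arbitrary attack.

O-minimality gives no direct control on $F$, whose complexity grows with $n$. The proof splits $F$ into two parts. The first is described by boundedly many samples and integers. The second involves the whole dataset, but it is at most of order $n$ when measured against the effect of moving the $d$ most influential data coordinates. The randomness of these coordinates then hides all but $O(\log n)$ bits of it.

## 4 Label Noise Gives an Explicit Sample Size

The constant in Theorem 5 can be very large, as Section 5 shows. For regression we can determine how security depends on the size of the model.

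Let $\Psi_\theta$ be a feedforward ReLU network with a linear output, $L$ layers and parameters $\theta\in\mathbb R^W$, in which each unit has at least one parameter of its own. The objective is
$$\frac12\sum_{i=1}^n\big(\Psi_\theta(x_i)-y_i\big)^2+R(\theta),\tag{2}$$
where $R$ is a polynomial of degree at most 2, independent of the data.

**Hypothesis (H2):** $z=(x,y)$ with $y\in[-1,1]$, and $y$ has a conditional density given $x$ bounded by $\rho\ge1$. The law of $x$ is arbitrary.

**Theorem 8 (ReLU regression).** *There are universal constants $C,c>0$ such that the following hold.*

1. *Assume (H2). Let $\hat\theta_n$ be any strict local minimizer of (2) with $\max_i|\Psi_{\hat\theta_n}(x_i)|\le B$, where $B\ge1$. Then it is $\kappa$-secure with*
$$\kappa=C\,\frac{WL\log(2W)+W\log(n\rho B)}{n}.$$
*If $R=\mu|\theta|^2$ with $\mu>0$, the same bound holds with $B=2n$ for the global minimizer nearest to $\theta_0$, where $\theta_0$ is as in Corollary 6.*

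2. *If $W>CL>C^2$, there are a network with at most $W$ parameters and $L$ layers and a law satisfying (H2) with $\rho=1$ such that the following holds. For every $n\le cWL\log(W/L)$ and $R=\mu|\theta|^2$ with $\mu>0$ small enough, every choice of global minimizer has $\Delta_n\ge1/240$ at $\gamma=1$.*

For fixed $\rho$ and $C<L\le W^{0.99}$, the worst-case sample size needed for a small constant advantage is therefore of order $WL\log W$. Aubinais et al. (2023) show that continuous labels make an interpolating regressor fully insecure. By Theorem 8, the same continuity protects the records once $n$ passes this threshold. The proof is in Appendix D.

## 5 Security Without Noise Has Limits

The following examples, proved in Appendix E, show in which respects Theorem 5 is sharp.

**Proposition 9.** *Let $\gamma=1$.*

1. **The rate is optimal.** *For $P$ uniform on $(0,1)$ and $\ell(\theta,z)=|\theta-z|^{1/2}$, some choice of strict local minimizer has $\Delta_n\ge c\sqrt{\log n/n}$ for a constant $c>0$ and all large $n$.*

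2. **The constant can be exponential.** *For $P$ uniform on $(0,1)^k$ and $n=2^{k-1}$, the empirical mean of some real function given by a formula with $O(k)$ operations has $\Delta_n\ge1/2$.*

3. **Tameness is needed.** *For $P$ uniform on $(0,1)$ and $\ell(\theta,z)=-\cos(\theta z)$, minimization over suitable intervals $[n,T_n]$ has $\mathrm{Sec}_n\to0$.*

4. **A density is needed.** *There is a compactly supported law on $\mathbb R^2$ with atomless marginals, satisfying (H2), for which publishing two one-parameter ridge estimators gives $\mathrm{Sec}_n=0$ for every $n$.*

In the last example, each estimator alone is secure by Theorem 8. Thus security does not compose in general, although it does for tame procedures under (H1).

## 6 Summary and Discussion

For a fixed tame procedure and data satisfying (H1) with finite entropy, membership inference becomes impossible as the dataset grows. This requires neither noise nor rounding, and none of the regularity conditions of asymptotic statistics.

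The guarantee concerns a record drawn from $P$, and it is not differential privacy. A tame procedure may publish a few records outright, as the median does. Theorem 5 also says nothing about models that grow with $n$, for which we have only Theorem 8.

Two questions remain. Our results cover gradient methods run for a fixed number of steps or until they reach a local minimizer as in Corollary 6, but not the regime in between. We also do not know whether the logarithm can be removed for global minimizers, since our lower bound uses the freedom to choose among local ones.

## Appendix A. Tools

In Appendices A to C, $C$ denotes a constant that depends only on the definable families at hand and may change from line to line. Derivatives and matrix inverses are set to zero where they do not exist. For a matrix $E$ we write $E^+=(E^\top E)^{-1}E^\top$ and $\operatorname{vol}E=\det(E^\top E)^{1/2}$.

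We use the following facts (van den Dries, 1998, Chapters 1, 3, 4, 6 and 7).

- **(F1)** Definable sets and maps are Borel. Anything described from them by a first-order formula is definable. This includes derivatives, suprema, boundaries and sets of isolated points, also in families.

- **(F2)** The members of a definable family of sets can be partitioned into at most $C$ cells, taken from finitely many definable families. In each of these families, a fixed coordinate projection maps every cell homeomorphically onto an open subset of some $\mathbb R^j$, and a definable family of homeomorphisms maps $(0,1)^j$ onto the cells. In particular, each member has at most $C$ isolated points. The cells can be chosen to be $C^2$ manifolds on which a given definable map is $C^2$.

- **(F3)** A definable subset of $\mathbb R^d$ is Lebesgue-null exactly when its dimension is less than $d$. This is the case for the boundary of a definable set, and for the set of points near which a definable map is not $C^2$. The members of a definable family of functions of one variable are $C^1$ and monotone between at most $C$ breakpoints.

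- **(F4)** A definable family of nonempty sets admits a definable selection. A non-isolated point of a definable set is the endpoint of a nonconstant continuous definable curve in that set, which can be taken injective.

We also use the area formula (Federer, 1969, Section 3.2). For a $C^1$ map $\Gamma$ from an $r$-dimensional manifold $M$ to $\mathbb R^r$ and a Borel function $\chi\ge0$,
$$\int_{\mathbb R^r}\sum_{\theta:\,\Gamma(\theta)=c}\chi(\theta)\,dc=\int_M\chi\,|d\Gamma_1\wedge\dots\wedge d\Gamma_r|.$$

The next two lemmas are standard.

**Lemma 10 (Auerbach basis).** *Every finite family of vectors contains a basis of its span in which all members of the family have coordinates in $[-1,1]$.*

**Proof.** Choose a basis of maximal volume within the family and apply Cramer's rule. ∎

**Lemma 11 (Short paths).** *The members of a definable family of subsets of $(0,1)^k$ can be partitioned into at most $C$ pieces, within each of which any two points are joined by an absolutely continuous path of length at most $C$.*

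**Proof.** Take the cells of (F2), and take as paths the images of segments of $(0,1)^j$. These continuous paths belong to finitely many definable families. By (F3), each coordinate is $C^1$ and monotone between at most $C$ breakpoints, and it takes values in $(0,1)$. ∎

## Appendix B. Proofs of Section 2

**Proof of Lemma 2.** It suffices to check Definition 1 for continuous $\phi$, since any MIA is a limit of continuous ones in $L^1$ of the sum of the member and non-member laws. The statement on limits then follows from dominated convergence.

For continuous $\phi$ and $\eta\in[-1,1]$, put $\bar\phi(\theta)=\int\phi(\theta,z)P(dz)$ and
$$g=\exp\big(\eta\phi-(e^\eta-1)\bar\phi\big).$$
We have $g\le e$, and the inequality $e^{\eta\phi}\le1+(e^\eta-1)\phi$ shows that $g\in\mathcal G$. Let $X=\sum_i\log g(\hat\theta_n,z_i)\le n$. By Jensen's inequality,
$$\mathbb EX\le\log\mathbb Ee^{1_\Omega X}+n\mathbb P(\Omega^c)\le\log(e^K+1)+n\mathbb P(\Omega^c)\le n\kappa.$$
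This reads $\eta\,\mathrm{TPR}-(e^\eta-1)\mathrm{FPR}\le\kappa$. Since $e^\eta-1\le\eta+\eta^2$, we obtain $\eta(\mathrm{TPR}-\mathrm{FPR})\le\eta^2\mathrm{FPR}+\kappa$. Using both signs of $\eta$ gives the result. ∎

**Proof of Proposition 4.** To restrict an equation to a definable set, add the indicator of its complement as a coordinate of $\psi$.

Steps of type 1 compose by stacking their equations. Indeed, let $\vartheta_1$ be an isolated zero of the first system, and $\vartheta_2$ an isolated zero of the second given $\vartheta_1$. Any zero $(\vartheta_1',\vartheta_2')$ of the stacked system close enough to $(\vartheta_1,\vartheta_2)$ has $\vartheta_1'=\vartheta_1$, and then $\vartheta_2'=\vartheta_2$. It remains to reduce the other types to type 1.

The mean of a map $h$ is the only zero for $\psi(\theta,z)=h(z)-\theta$, and evaluation is the case where $h$ does not depend on $z$. The elements of a finite set are the isolated zeros of $\psi=0$ on that set. The sample points are the first components of the finitely many zeros of $(\zeta,s)\mapsto\sum_i(1_{\zeta=z_i}-s)$ on $\{s>0\}$.

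Now let $\theta$ be a strict local minimizer on a definable set $\Theta$, and choose a cell of $\Theta$ containing it. Suppose that some $\ell(\cdot,z_i)$, read in the coordinates of this cell, is not $C^1$ near $\theta$. Choose that sample point, and pass to a cell containing $\theta$ of the set where this function is not locally $C^1$. By (F3) the dimension drops, so this can be repeated at most $\dim\Theta$ times. By (F2) only finitely many definable families of cells can occur. These choices are therefore steps of type 3, with unused variables set to zero.

In the final cell, all the functions $\ell(\cdot,z_i)$ are $C^1$ near $\theta$, and $\theta$ is a zero of the sum of their gradients. If this zero were not isolated, (F4) would give a curve of critical points starting at $\theta$. The risk would be constant along it near $\theta$, contradicting strictness. Hence $\theta$ is obtained by a step of type 1 followed by an evaluation. ∎

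## Appendix C. Proofs of Section 3

The first lemma considers an equation $U(\theta,\xi)=w(\theta)$ with $\xi$ uniformly distributed. It bounds the intensity of the solutions $\theta$ by a function that does not depend on $w$. In the application, $w$ carries almost the whole dataset.

**Lemma 12 (Envelope).** *Let $d\ge1$, and let $U=U_b:\mathbb R^d\times(0,1)^d\to\mathbb R^d$ and $t=t_b:\mathbb R^d\to\mathbb R^d$ be definable families. For $N\ge1$ there are functions $q_{b,N}:\mathbb R^d\to[0,\infty]$, jointly Borel in $(b,\theta)$, with $\int q_{b,N}\le CN^{2d}$ and the following property. Given any definable $w:\mathbb R^d\to\mathbb R^d$, let $\Sigma$ be the set of $(\theta,\xi)$ at which*

*(a) $U$ and $t$ are locally $C^1$, $\partial_\xi U$ is invertible, $\|(\partial_\xi U)^{-1}\|\le d$, $|U|\le N$ and $|t|\le N$;*

*(b) $w$ is locally $C^1$, $U(\theta,\xi)=w(\theta)$, and $|Dw\,h|\le N|Dt\,h|$ for all $h\in\mathbb R^d$.*

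*Then every Borel $\chi\ge0$ satisfies*
$$\int_{(0,1)^d}\sum_{\theta:\,(\theta,\xi)\in\Sigma}\chi(\theta)\,d\xi\le\int\chi(\theta)\,q_{b,N}(\theta)\,d\theta.$$

**Proof.** At points satisfying (a), let $X=(\partial_\xi U)^{-1}\partial_\theta U$, and let $Y$ be the $2d\times d$ matrix obtained by stacking $N\,Dt$ and $X$. Define
$$q_0(\theta)=\sup\{\operatorname{vol}Y(\theta,\xi):(\theta,\xi)\text{ satisfies (a)}\},$$
with $\sup\emptyset=0$. This function does not involve $w$. We will use twice that $|Y_1h|\le C|Y_2h|$ for all $h$ implies $\operatorname{vol}Y_1\le C^d\operatorname{vol}Y_2$.

By the implicit function theorem, $\Sigma$ is a countable disjoint union of Borel subsets of graphs of $C^1$ maps $\xi(\theta)$ solving $U(\theta,\xi(\theta))=w(\theta)$. On $\Sigma$ we have $D\xi=(\partial_\xi U)^{-1}Dw-X$. Hence $|D\xi\,h|\le C|Yh|$, and $|\det D\xi|\le Cq_0(\theta)$.

For each $\theta$, the points $\xi$ with $(\theta,\xi)\in\Sigma$ are isolated in a level set of $U_b(\theta,\cdot)$. By (F2) there are at most $C$ of them, whatever $w$ is. The area formula now gives the claimed inequality with $q_{b,N}=Cq_0$.

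It remains to integrate $q_0$. Fix $\tau>0$. By (F4), we can select on $\{q_0>0\}$ a point $\xi^*(\theta)$, definably in $(b,N,\tau,\theta)$, such that (a) holds and
$$\operatorname{vol}Y(\theta,\xi^*(\theta))\ge\tfrac12\min(q_0(\theta),\tau).$$
By (F3), $\xi^*$ is $C^1$ on an open subset of full measure in $\{q_0>0\}$. There, put $U^*(\theta)=U(\theta,\xi^*(\theta))$ and $\Gamma=(Nt,U^*,\xi^*)$. The chain rule gives
$$X(\theta,\xi^*)=(\partial_\xi U)^{-1}DU^*-D\xi^*.$$
Thus $|Yh|\le C|D\Gamma\,h|$, and the Cauchy–Binet formula yields
$$\min(q_0,\tau)\le C\operatorname{vol}D\Gamma\le C\sum_S|\det D\Gamma_S|,$$
where $\Gamma_S$ ranges over the choices of $d$ among the $3d$ coordinates of $\Gamma$.

Each $\Gamma_S$ takes values in $[-N^2,N^2]^d$. By (F2), it takes any given value at no more than $C$ points where its Jacobian is nonzero, uniformly in $(b,N,\tau)$. The area formula gives $\int\min(q_0,\tau)\le CN^{2d}$, and we let $\tau\to\infty$. ∎

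**Proof of Theorem 7.** We argue by induction on $d$, for all definable families at once. If $d=0$, there is at most one zero and the left side of (1) is at most 1. If $n=0$, it is at most $C$ by (F2). Assume $d,n\ge1$, fix $a$ and drop it from the notation.

Write $\partial_l$ for the derivative in the $l$-th coordinate of $u\in(0,1)^k$. A *frame* is a matrix function $E(\theta)$ with at most $m$ columns, each of the form $\partial_l\psi(\theta,u_i)$. For a point $\theta$ and an $m\times r$ matrix $E$ with $r\le m$, set
$$\mathcal D(\theta,E)=\big\{u:\ \psi(\theta,\cdot)\text{ is }C^1\text{ near }u,\text{ and }\partial_l\psi(\theta,u)\in E[-1,1]^r\text{ for all }l\big\}.$$
Lemma 11 splits these sets into at most $s$ pieces, where $s\ge1$ depends only on the family $\psi$.

*Step 1: special zeros.* Call $\theta$ *special* for $\mathbf u$ if it belongs to one of the following sets:

- (i) the set of points near which $v$ is not $C^2$, or, for some $i$, the set of $\theta$ such that $\psi$ is not jointly $C^2$ near $(\theta,u_i)$;
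- (ii) the boundary of a set
$$\Big\{\theta:\ c_0v(\theta)+\sum_{j=1}^{m+s}c_j\psi(\theta,u_{i_j})\in\operatorname{range}E(\theta)\Big\},$$
where $E$ is a frame, the $i_j$ are sample indices and the $c_j$ are integers in $[-n,n]$.

By (F3) and Fubini's theorem, all these sets have dimension less than $d$ for almost every $\mathbf u$. There are at most $(n+2)^C$ of them. Each depends only on the integers $c_j$ and on $u_J=(u_i)_{i\in J}$ for some $J$ with $|J|\le C$. By (F2), each is a union of at most $C$ cells from finitely many definable families.

Fix $u_J$ and one such cell. An isolated zero of $F$ lying in the cell is an isolated zero of the restriction of $F$ to the cell. In the coordinates of the cell, this restriction is a system of the form in the theorem. It has fewer than $d$ unknowns and $n-|J|$ samples, the term $v$ is replaced by $v+\sum_{i\in J}\psi(\cdot,u_i)$, and $u_J$ and the $c_j$ are appended to $a$. Outside the projected cell, we extend it by $\psi=0$ and $v=(1,\dots,1)$.

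We bound $f(\theta,u_i)$ by $\rho$ for $i\in J$, apply the induction hypothesis to the other samples, and integrate over $u_J$. Summing over the cells, the special zeros contribute at most $((n+2)\rho)^C$ to (1).

*Step 2: splitting the equation.* For fixed $n$, the set $\{(\mathbf u,\theta):\theta\in\mathcal S(\mathbf u)\}$ is definable with finite sections, so it is a finite union of graphs of definable maps. By (F3), for almost every $\mathbf u$, each $\theta\in\mathcal S(\mathbf u)$ lies on a $C^1$ branch of zeros defined in a neighborhood of $\mathbf u$. Fix such a $\mathbf u$ and a non-special $\theta\in\mathcal S(\mathbf u)$.

Let $V$ be the span of all the vectors $\partial_l\psi(\theta,u_i)$. Lemma 10 selects among them a frame $E_0$. Its columns are derivatives with respect to certain coordinates of $\mathbf u$. Call these coordinates $\xi$, and let $I$ be the set of samples they belong to, so that $|I|\le m$.

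Apply Lemma 10 again to the vectors with $i\notin I$. This gives a second frame $E$, with $r$ columns, and
$$E(\theta)=E_0(\theta)A\quad\text{for a matrix }A\text{ with entries in }[-1,1].\tag{3}$$

Every $u_i$ with $i\notin I$ lies in $\mathcal D(\theta,E(\theta))$. In each piece of this set that contains such samples, choose one of them as an *anchor*. Let $\alpha(i)$ be the index of the anchor in the piece of $u_i$, and let $n_j$ be the number of $i\notin I$ with $\alpha(i)=j$. Then
$$F=H+\sum_{i\notin I}\delta_i,$$
where
$$\delta_i=\psi(\cdot,u_i)-\psi(\cdot,u_{\alpha(i)}),\qquad H=v+\sum_{i\in I}\psi(\cdot,u_i)+\sum_{j\text{ anchor}}n_j\,\psi(\cdot,u_j).$$
Integrating the derivative of $\psi(\theta,\cdot)$ along the paths of Lemma 11 gives
$$\delta_i(\theta)\in E(\theta)[-C,C]^r.\tag{4}$$

*Step 3: both frames have exactly $d$ columns.* By (4) and $F(\theta)=0$, the vectors $\delta_i(\theta)$ and $H(\theta)$ lie in the range of $E(\theta)$. Since $\theta$ is in none of the boundaries (ii), these inclusions hold in a neighborhood of $\theta$. There we have $F=EG$, where $G=E^+F$ takes values in $\mathbb R^r$ and is $C^1$ because $\theta$ avoids the sets (i). As $G(\theta)=0$,
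$$DF(\theta)=E(\theta)\,DG(\theta).$$

Differentiating the equation $F=0$ along the $C^1$ branch of zeros shows that every $\partial_l\psi(\theta,u_i)$ lies in the range of $DF(\theta)$. Therefore
$$V\subseteq\operatorname{range}DF(\theta)\subseteq\operatorname{range}E(\theta)\subseteq V.$$
It follows that $DG(\theta)$ is onto $\mathbb R^r$, so the zeros of $F$ near $\theta$ form a manifold of dimension $d-r$. Since $\theta$ is isolated, $r=d$. Thus $\dim V=d$, and the matrix $A$ in (3) is square and invertible.

*Step 4: applying the envelope.* Put $U=-E^+H$, regarded as a function of the parameter and of the coordinates $\xi$. Put
$$w=\sum_{i\notin I}E^+\delta_i=E^+\Big(\sum_{i\notin I}\psi(\cdot,u_i)-\sum_{j\text{ anchor}}n_j\,\psi(\cdot,u_j)\Big).\tag{5}$$
Then $U(\theta,\xi)=w(\theta)$, and $|w(\theta)|\le Cn$ by (4). The frame $E$ does not involve $\xi$, so (3) gives $\partial_\xi U=-E^+E_0=-A^{-1}$. Hence $\|(\partial_\xi U)^{-1}\|\le d$.

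Apply Lemma 10 once more, to the differentials at $\theta$ of all the coordinates of the maps $E^+\delta_i$, $i\notin I$. This selects at most $d$ of these coordinate functions. Padded with zeros, they form a map $t:\mathbb R^d\to\mathbb R^d$ with $|t(\theta)|\le C$ and
$$|Dw(\theta)h|\le nd\,|Dt(\theta)h|\qquad\text{for all }h.$$
So $(\theta,\xi)$ satisfies (a) and (b) of Lemma 12 with $N=Cn$.

Record in a *code* the indices defining $E_0$, $E$, the anchors and $t$, together with the counts $n_j$. There are at most $(n+2)^C$ codes, and each mentions a set $J\supseteq I$ of at most $C$ samples. For a given code:

- $U$ and $t$ belong to one of finitely many definable families, whose parameter $b$ consists of $a$, the counts, and the coordinates of $u_J$ other than $\xi$;
- by the last expression in (5), $w$ is determined by the coordinates of $\mathbf u$ other than $\xi$, without reference to the full assignment $\alpha$.

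Fix a code and all coordinates other than $\xi$. Bound $f(\theta,u_i)$ by $\rho$ for $i\in J$, and apply Lemma 12 with $\chi(\theta)=\prod_{i\notin J}f(\theta,u_i)$. The integral over $\xi$ of the terms of (1) having this code is at most
$$\rho^{|J|}\int q_{b,N}(\theta)\prod_{i\notin J}f(\theta,u_i)\,d\theta.$$
The parameter $b$ does not involve the samples outside $J$. Integrating over these samples first, and then over $\theta$ and the remaining coordinates, gives at most $C\rho^{|J|}N^{2d}$. Summing over the codes and adding the contribution of Step 1 proves (1). ∎

**Proof of Theorem 5.** Write $z_i=\Phi(u_i)$ and let $\Omega=\{p(u_i)\le\rho\text{ for }i=1,\dots,n\}$. Let $\pi$ be the projection on the first $d$ coordinates. For $g\in\mathcal G$, set
$$f(\vartheta,u)=g(\pi\vartheta,\Phi(u))\,p(u)\,1_{p(u)\le\rho}\le3\rho.$$
The product $\prod_ig(\hat\theta_n,z_i)$ is at most the sum of $\prod_ig(\pi\vartheta,z_i)$ over all isolated zeros $\vartheta$. We condition on $a$ and apply Theorem 7 to $\psi(a,\vartheta,\Phi(u))$ with $v=0$. This gives
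$$\mathbb E\Big[1_\Omega\prod_ig(\hat\theta_n,z_i)\Big]\le\big(3(n+2)\rho\big)^C,$$
and Lemma 2 yields the stated $\kappa$.

If $\int p^{1+\varepsilon}<\infty$, take $\rho=n^{2/\varepsilon}$ and use $\mathbb P(p(u)>\rho)\le\rho^{-\varepsilon}\int p^{1+\varepsilon}$. If $\mathbb E\log_+p(u)<\infty$, take $\rho=e^{\varepsilon n}$. Then $n\mathbb P(\log p(u)>\varepsilon n)\to0$, so $\limsup\kappa\le C\varepsilon$ for every $\varepsilon>0$. ∎

**Proof of Corollary 6.** The first case follows from Proposition 4 and Theorem 5.

For the second, fix the data and partition $\Theta$ into finitely many $C^2$ cells on which $\mathcal L_n$ is $C^2$. Up to a constant, $\theta_0$ enters the objective through the linear term $-2\mu\langle\theta_0,\theta\rangle$. By Sard's theorem, for almost every $\theta_0$ all critical points on each cell are nondegenerate, and by (F2) they are then finite in number. So there are finitely many local minimizers. All of them are strict, because a non-strict local minimizer is a limit of other local minimizers. Proposition 4 and Theorem 5 apply with $a=(\mu,\theta_0)$.

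For the third, the distance to the closed set of minimizers is differentiable almost everywhere, so the nearest minimizer $\hat\theta_n$ is almost surely unique. Let $\theta_j$ be the lexicographically smallest global minimizer of $\mathcal L_n(\theta)+|\theta-\theta_0|^2/j$. Comparison with $\hat\theta_n$ gives $|\theta_j-\theta_0|\le|\hat\theta_n-\theta_0|$ and $\mathcal L_n(\theta_j)\to\min\mathcal L_n$. By lower semicontinuity, $\theta_j\to\hat\theta_n$. The bound of the second case does not depend on $j$, so it passes to the limit by Lemma 2. ∎

## Appendix D. Proofs of Section 4

Here $C$ is a universal constant. We use three published results.

- A subset of $\mathbb R^W$ defined by polynomial equations of degree at most $D$ has at most $(2D)^W$ connected components (Milnor, 1964).
- For $m\ge W$ polynomials $p_j$ of degree at most $D$ on $\mathbb R^W$, the vector $(1_{p_j>0})_j$ takes at most $2(2emD/W)^W$ values (Warren's bound, in the form stated by Bartlett et al., 2019).
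- For $W>CL>C^2$, some ReLU network with at most $W$ parameters and $L$ layers has VC dimension at least $WL\log(W/L)/C$ (Bartlett et al., 2019).

The *pattern* of an input records which hidden units have positive pre-activation. Given the pattern, the pre-activations and the output are polynomials in $\theta$ of degree at most $L\le W$. Applying Warren's bound layer by layer, any $2W$ inputs have at most $(2W)^{CWL}$ joint patterns as $\theta$ varies. This remains true if fixed constants are added to the pre-activations.

**Proof of Theorem 8, first part.**

*Step 1: perturbation.* For each pair $t$ made of a sample and a hidden unit, add a constant $b_t$ to the corresponding pre-activation. Add also $\langle\tau,\theta\rangle$ to (2). We take for $(b,\tau)$ an independent standard Gaussian vector divided by an integer $j$. Let $\mathcal S_j$ be the set of local minimizers of the perturbed objective at which all $n$ perturbed outputs are at most $2B$ in absolute value.

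As $j\to\infty$, the objectives and outputs converge locally uniformly. Since $\hat\theta_n$ is strict, its distance to $\mathcal S_j$ tends to zero. By Fatou's lemma and Lemma 2, it suffices to prove that for all $j$ and $g\in\mathcal G$,
$$\mathbb E\sum_{\theta\in\mathcal S_j}\prod_{i=1}^ng(\theta,z_i)\le(2W)^{CWL}(n\rho B)^{CW}.\tag{6}$$

Given patterns for all samples, write $a_t$ and $\Psi_i$ for the perturbed polynomial pre-activations and outputs. For a set $T$ of pairs and a set $I$ of samples, let $G$ be the matrix with columns $\nabla\Psi_i$ for $i\in I$ and $\nabla a_t$ for $t\in T$. Define
$$X_T=\{a_t=0\text{ for all }t\in T\},\qquad M=\{\theta\in X_T:\ G\text{ is injective and }\nabla R+\tau\in\operatorname{range}G\}.$$
Almost surely, two properties hold for all patterns, $T$ and $I$.

- The gradients $\nabla a_t$, $t\in T$, are linearly independent on $X_T$. This follows from the parametric form of Sard's theorem, since the derivative of $(a_t)_{t\in T}$ in $(b_t)_{t\in T}$ is triangular with unit diagonal.
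- We have $\dim M\le|I|$. Indeed, the pairs $(\theta,\tau)$ with $\theta\in M$ form a semialgebraic set of dimension at most $(W-|T|)+(|I|+|T|)$, while $\tau$ ranges over $\mathbb R^W$.

*Step 2: solving for a few labels.* Take $\theta\in\mathcal S_j$ with its patterns, and let $T$ be the set of its vanishing pre-activations. By induction over the layers, the network agrees with its polynomial version on $X_T$ near $\theta$. The Lagrange condition therefore gives
$$\sum_i(\Psi_i-y_i)\nabla\Psi_i+\nabla R+\tau\in\operatorname{span}\{\nabla a_t:t\in T\}.\tag{7}$$

Apply Lemma 10 to the vectors $\nabla\Psi_i(\theta)$ modulo this span, and let $I$ be the selected set, of size $r$. Then $r+|T|\le W$ and $\theta\in M$. Let $\Pi$ consist of the rows of $G^+$ indexed by $I$. Multiplying (7) by $\Pi$ gives
$$y_I=\Gamma_0(\theta)+\sum_{i\notin I}\Gamma_i(\theta),\tag{8}$$
where
$$\Gamma_0=(\Psi_i)_{i\in I}+\Pi(\nabla R+\tau),\qquad\Gamma_i=(\Psi_i-y_i)\,\Pi\nabla\Psi_i .$$
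None of these maps involves $y_I$. By the choice of $I$, the coordinates of $\Gamma_i(\theta)$ are at most $3B$ in absolute value for every sample $i\notin I$. By (8), those of $\Gamma_0(\theta)$ are at most $3nB$.

*Step 3: integration.* Fix $I$, $T$ and everything random except $y_I$, whose conditional density is at most $\rho^r$. Partition the parameter space by the patterns of all samples. On each part, apply the area formula to (8) on the $r$-dimensional smooth part of $M$. The rest of $M$ has a null image. Then expand the Jacobian by multilinearity.

The terms of this expansion are indexed by tuples $(i_1,\dots,i_r)$ in $\{0,\dots,n\}\setminus I$. Let $J$ be the set of samples appearing in $I$, $T$ or the tuple, so that $|J|\le2W$. The corresponding term is at most the measure
$$|d\Gamma_{i_1,1}\wedge\dots\wedge d\Gamma_{i_r,r}|\quad\text{on}\quad\{\theta\in M:\ |\Gamma_{i_l,l}(\theta)|\le3nB\text{ for all }l\},\tag{9}$$
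where $\Gamma_{i,l}$ is the $l$-th coordinate of $\Gamma_i$. For $r=0$ this is the counting measure on $M$.

The measure (9) involves the patterns of the samples in $J$ only. Let $Q$ be its sum over all joint patterns realized on $J$. Since the parts of the partition are disjoint, $Q$ dominates the total contribution of the tuple. It depends only on $R$, $b$, $\tau$ and the samples in $J$.

By the area formula, the mass of (9) is at most $(6nB)^r$ times the largest number of isolated solutions in $M$ of a system $\Gamma_{i_l,l}=c_l$, $l\le r$. After clearing the denominator $\det G^\top G$, these are isolated points of an algebraic set defined in degree at most $CWL$. There are at most $(CWL)^W$ of them. Hence
$$Q(\mathbb R^W)\le(2W)^{CWL}(6nB)^W.$$

Bound $g(\theta,z_i)$ by 3 for $i\in J$. The other samples are independent of $Q$, so the contribution of $(I,T,i_1,\dots,i_r)$ to (6) is at most
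$$3^{2W}\rho^W\,\mathbb E\int\prod_{i\notin J}g(\theta,z_i)\,Q(d\theta)\le3^{2W}\rho^W\,\mathbb E\,Q(\mathbb R^W).$$
There are at most $(nW+1)^{3W}$ choices of $(I,T,i_1,\dots,i_r)$. This proves (6).

For the nearest global minimizer, condition on $\theta_0$ and add $\varepsilon|\theta-\theta_0|^2$ to $R$. As in the proof of Corollary 6, the resulting global minimizers are almost surely strict and converge to $\hat\theta_n$ along a sequence $\varepsilon\to0$. For small $\varepsilon$, comparison with $\theta=0$ bounds their outputs on the sample by $1+\sqrt{n+1}\le2n$. Lemma 2 concludes. ∎

**Proof of Theorem 8, second part.** Take a network $\Psi$ of Bartlett et al. (2019) that shatters a set of size $V$, and put $s=1/(2e)$. Replace its output by an affine function of $\mathrm{ReLU}(1-\beta\,\mathrm{ReLU}(\Psi))$, where $\beta$ is a new parameter. For large $\beta$, the new network realizes every $\{-s,s\}$-valued function on the shattered set. This adds two layers and four parameters, so after adjusting constants we still have $V\ge cWL\log(W/L)$.

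Let $x$ be uniform on the shattered set and let $y$ be independent and uniform on $[-1,1]$. Put $S_x=\sum_{i:x_i=x}y_i$. For $n\le V$, each $x_i$ is unrepeated with probability at least $1/e$, so $\mathbb E\sum_x|S_x|\ge ns$. The network equal to $s$ where $S_x\ge0$ and to $-s$ elsewhere thus has expected mean squared training error at most $1/3-s^2$.

Only finitely many parameter vectors are needed for these comparisons. For small $\mu$, any global minimizer therefore has expected training error at most $1/3-s^2/2$. Let $\bar\Psi_\theta$ be the output clipped to $[-1,1]$, and use the loss-based attack (Yeom et al., 2018)
$$\phi(\theta,z)=1-\tfrac14\big(y-\bar\Psi_\theta(x)\big)^2.$$
Clipping does not increase the training error, and the error on an independent record is at least $1/3$. Hence $\mathrm{TPR}-\mathrm{FPR}\ge s^2/8>1/240$. ∎

## Appendix E. Proofs of Section 5

**Proof of Proposition 9.**

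*Item 1.* Every sample point is a strict local minimizer. Let $m=\lfloor\frac12\log_2n\rfloor$ and split $(0,1)$ into $m$ equal intervals. Let $h_l$ equal $1$ on the left half of the $l$-th interval, $-1$ on its right half and $0$ elsewhere. Put $S_l=\sum_ih_l(z_i)$.

Output the smallest sample point whose first $m$ binary digits are $(1_{S_l\ge0})_{l\le m}$. If there is none, output the smallest sample point. This happens only if some dyadic interval of length $2^{-m}$ is empty, which has probability at most $\sqrt n\,e^{-\sqrt n}$.

Let $\epsilon_l(\theta)\in\{-1,1\}$ encode the $l$-th digit of $\theta$, and take $\phi=\frac12+\frac12\sum_l\epsilon_l(\theta)h_l(z)$. Then $\mathrm{FPR}=1/2$. Since $\mathbb ES_l^2=n/m$ and $\mathbb ES_l^4\le4(n/m)^2$, Hölder's inequality gives $\mathbb E|S_l|\ge\frac12\sqrt{n/m}$. Therefore
$$\mathrm{TPR}-\mathrm{FPR}\ge\frac1{2n}\sum_l\mathbb E|S_l|-\sqrt n\,e^{-\sqrt n}\ge\frac14\sqrt{\frac mn}-\sqrt n\,e^{-\sqrt n}.$$

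*Item 2.* Let $\beta(z)=\sum_{l=1}^k2^{l-1}1_{z^{(l)}>1/2}$, and publish the mean of $(n+1)^{-\beta(z_i)}$. The digits of the sum in base $n+1$ reveal which values of $\beta$ occur in the sample. Accepting $z$ when $\beta(z)$ occurs gives $\mathrm{TPR}=1$ and $\mathrm{FPR}\le n2^{-k}=1/2$.

*Item 3.* By Dirichlet's simultaneous approximation theorem, there is $T_n$ such that $[n,T_n]$ always contains a $\theta$ with $\cos(\theta z_i)\ge1-1/n$ for all $i$. Any minimizer thus has mean cosine at least $1-1/n$ on the sample. Accept $z$ when $\cos(\hat\theta_nz)\ge1-n^{-1/2}$. Markov's inequality gives $\mathrm{TPR}\ge1-n^{-1/2}$, and $\hat\theta_n\ge n$ gives $\mathrm{FPR}=O(n^{-1/4})$.

*Item 4.* There is a Cantor set $K\subset[1,2]$ that is linearly independent over $\mathbb Q$ (Mycielski, 1964). Let $x>0$ be such that $x^2$ has an atomless law on $K$, and let $y$ be independent and uniform on $[-1,1]$. Put $H=\sum_ix_i^2$, and publish the ridge estimators
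$$\frac{\sum_ix_iy_i}{H+1}\qquad\text{and}\qquad\frac{\sum_ix_iy_i}{H+2}.$$
Almost surely they are nonzero, and their ratio determines $H$. Accept $(x,y)$ when $H-x^2$ lies in the compact set of sums of $n-1$ elements of $K$.

Every member is accepted. Almost surely, $x_0^2$ differs from all the $x_i^2$, so accepting the non-member would give a nontrivial rational relation in $K$. Hence $\mathrm{TPR}=1$ and $\mathrm{FPR}=0$. ∎
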